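# The Prior of a Discrete Neural Network on Every Boolean Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialised neural networks tend to compute simple functions, but the probability of a given function is rarely known. Mingard et al. (2025) introduced a depth-two discrete network that is equivalent to a disjunctive normal form (DNF), and estimated its prior $P(f)$ on three families of Boolean functions. We determine $-\ln P(f)$ up to an absolute constant factor for every Boolean function and every fully expressive width. The answer is a sum of two terms, one counting implicants and one measuring DNF length. We deduce the simplicity-bias inequality $P(f)\le\rho^{-(1-o(1))K(f)}$, where $K(f)$ is the DNF complexity and $\rho=(\sqrt{10}-1)/2$, and we show that this base is optimal. We also locate the upper and lower edges of the probability–complexity plot, and find the leading-order behaviour of a typical function with any given number of ones.

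## 1 Introduction

Drawing the weights of a network at random defines a prior $P(f)$ over functions. A Bayesian learner weights the functions that fit its data by this prior, so $P(f)$ describes the inductive bias of the architecture. It has been proposed that such priors obey

$$\log_2P(f)\le-aK(f)+b \tag{1}$$

for a suitable complexity measure $K$ (Dingle et al., 2018; Valle-Pérez et al., 2019).

The support for (1) is of three kinds. *(i) General arguments* from algorithmic information theory apply to many maps, but concern an uncomputable complexity. *(ii) Sampling experiments* use computable proxies, but see only the most probable functions. *(iii) Solvable models* allow direct calculation. One such model is the discrete fully connected network (DFCN) of Mingard et al. (2025), which has $n$ inputs and $M=\alpha2^{n-1}$ hidden units, with $\alpha\ge1$. Their main theorem gives the scaling of $P(f)$ for constants, for parities, and for typical functions with $O(n)$ ones.

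These families contain a vanishing fraction of all Boolean functions, and they do not decide whether (1) holds. Mingard et al. ask for better bounds on $P(f)$ in terms of the DNF complexity $K(f)$.

### 1.1 Our contribution

We keep their model and their hypothesis $\alpha\ge1$, and prove the following.

1. **A formula for every function.** We determine $-\ln P(f)$ up to an absolute constant factor (Theorem 3.1). When $\alpha/n\to\infty$ we determine it up to a factor $1+o(1)$ (Theorem 3.2).
2. **Simplicity bias with the optimal slope.** Inequality (1) holds for all $f$ with $b=0$ and $a=\log_2\frac{\sqrt{10}-1}{2}-o(1)$. For each fixed $\alpha$, no larger constant slope is possible (Theorem 3.3).
3. **Both edges of the envelope.** We estimate the largest and smallest probabilities at a given complexity. Parities are not on the lower edge: their exponent is too small by a factor of about $2.92$ (Theorem 3.4).
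4. **Every entropy class.** We treat typical functions with $t$ ones for all $t$. The law linear in $t$, previously proposed for $t=O(n)$, holds up to $t\approx2^{n/2}$ and fails beyond that point (Theorem 3.5).

### 1.2 Related work

The closest work is Mingard et al. (2025), and we know of no later improvement of their theorem. We reuse two of their ideas: bounding $P(f)$ above by excluding forbidden clauses, and bounding it below by planting a minimal DNF. They also state a rounded form of our Lemma A.1. Their law for typical functions with $t>1$ ones rests on an independence approximation, which we do not need.

Mingard et al. (2019) proved a bias towards low entropy for perceptrons. For random AND/OR trees, Lefmann and Savický (1995) showed that negative log-probability and formula size agree up to a polynomial factor; see Gardy (2006) for a survey.

We use a known comparison inequality for monotone families (Grimmett, 1999, Chapter 2), an encoding in the style of Razborov's (1995) proof of the switching lemma, and random monotone DNFs as in Talagrand (1996). Theorem 3.4(b) also uses the CNF-to-DNF bound of Miltersen et al. (2005). The special role of dimension $n/2$ in Lemma B.2 parallels Meshulam's bound on irredundant families of subcubes (see Ellis, 2010).

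## 2 Preliminaries and intuition

Throughout, $n$ is sufficiently large, $M=\alpha2^{n-1}$ is an integer, and $\alpha\ge1$ may depend on $n$. Implied constants are absolute unless indicated. We set

$$\eta=\log_2\tfrac32\approx0.585,\qquad \rho=\tfrac{\sqrt{10}-1}{2}\approx1.081,\qquad\gamma=\ln\rho\approx0.078 .$$

The number $\rho$ is the positive root of $\rho(1+\rho)=9/4$.

### 2.1 Clauses and subcubes

Let $Q=\{0,1\}^n$. A vector $w\in\{-1,0,1\}^n$ describes the subcube on which $x_i=1$ if $w_i=1$ and $x_i=0$ if $w_i=-1$. A *clause* is a conjunction of one or more literals, and we identify it with its subcube. Write $\ell(C)=n-\dim C$ for the number of literals of $C$. A set $A\subseteq Q$ is *proper* if $A\ne\emptyset,Q$. An *implicant* of $A$ is a subcube contained in $A$.

**Definition 2.1 (DNF complexity).** For proper $A$, let $s(A)$ be the least number of implicants that cover $A$. Let $L(A)$ be the least total number of literals in a cover of $A$ by implicants. For non-constant $f$, put $A_b=f^{-1}(b)$ and

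$$K(f)=\min\{L(A_0),L(A_1)\}.$$

Constant functions have $K(f)=0$.

### 2.2 The DFCN prior

The first layer of a DFCN has $M$ rows $w\in\{-1,0,1\}^n$. With bias $1-|\{i:w_i=1\}|$, the ReLU unit with weights $w$ computes the indicator of the subcube $w$. Zero rows are switched off and cover no input. The network outputs the OR of the other units, or its negation, according to a global sign.

**Definition 2.2 (Prior).** Draw the rows and the sign independently and uniformly. Let $P(f)$ be the probability that the network computes $f$. Let $\pi(A)$ be the probability that the set covered by the rows is exactly $A$. Thus

$$P(f)=\tfrac12\bigl(\pi(A_0)+\pi(A_1)\bigr). \tag{2}$$

### 2.3 Two costs

For the rows to produce $A$, they must all stay inside $A$, and together they must cover it. The probability of the first event is explicit.

**Definition 2.3 (Exclusion cost).** If a proper set $A$ has $N(A)$ implicants, put

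$$q(A)=\frac{N(A)+1}{3^n},\qquad E(A)=-\ln q(A).$$

The extra $1$ counts the zero row. For non-constant $f$, put $E(f)=\min_bE(A_b)$.

Staying inside $A$ has probability $e^{-ME(A)}$. Covering can cost far more. For

$$g=x_1\lor(x_2\oplus\dots\oplus x_n),$$

a third of all rows are implicants, yet each of $2^{n-2}$ inputs can be covered by only two implicants. In general, an input may lie in exponentially many implicants, and $A$ may have a huge number of short DNFs. Our main task is to show that this multiplicity never cancels the cost of writing down $L(A)$ literals.

## 3 Untrained neural networks

### 3.1 A formula for $P(f)$

**Theorem 3.1.** *There is a sequence $\varepsilon_n=O(\sqrt{\ln n/n})$ such that, for every $\alpha\ge1$ and every proper $A$,*

$$(1-\varepsilon_n)\max\{ME(A),\,\gamma L(A)\}\le-\ln\pi(A)\le(1+\varepsilon_n)\bigl(ME(A)+L(A)\ln\tfrac94\bigr). \tag{3}$$

*Consequently, uniformly over all non-constant $f$,*

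$$\tfrac1{14}\Psi(f)\le-\ln P(f)\le(1+o(1))\Psi(f),\qquad \Psi(f)=\min_{b\in\{0,1\}}\bigl(ME(A_b)+L(A_b)\bigr).$$

*Proof.* See Appendix B.1. ∎

The proof splits $A$ into heavy and light points. The heavy points can all be covered by a negligible number of implicants. A light point lies in at most about $2^{n/2}$ implicants, so the chance that one of them is drawn is at most about $\alpha(2\sqrt2/3)^n$. This is exponentially small for moderate $\alpha$, and a recursion multiplies these small factors together.

In wider networks the exclusion cost alone gives the leading order.

**Theorem 3.2.** *Every non-constant $f$ satisfies*

$$ME(f)\le-\ln P(f)\le(1+7n/\alpha)\,ME(f)+\ln2 .$$

*For $\alpha\le n^2$, the function $g$ of Section 2.3 has $E(g)\to\ln3$, $K(g)\sim n2^{n-2}$, and*

$$-\ln P(g)\sim M\ln3+K(g)\ln\tfrac32 .$$

*Hence $-\ln P(f)\sim ME(f)$ holds uniformly over non-constant $f$ if and only if $\alpha/n\to\infty$.*

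*Proof.* See Appendix B.2. ∎

### 3.2 The optimal simplicity bias

**Theorem 3.3.** *For every $\alpha\ge1$ and every Boolean function $f$,*

$$P(f)\le\rho^{-(1-\varepsilon_n)K(f)} .$$

*If $\alpha=o(\sqrt n)$, there are functions $f_n$ with $K(f_n)=\Omega(\sqrt n\,2^n)$ and $P(f_n)=\rho^{-(1+o(1))K(f_n)}$.*

*Proof.* See Appendix B.3. ∎

Counting forbidden clauses cannot prove this with any constant base greater than $1$. For fixed $\alpha$, that method gives only $P(g)\le e^{-\Theta(K(g)/n)}$.

### 3.3 The envelope of $P(f)$ against $K(f)$

**Theorem 3.4.**

*(a) (Upper edge.) There is an absolute constant $c>0$ such that every $f$ satisfies*

$$-\ln P(f)\ge c\left[M\Bigl(\frac{K(f)}{n2^n}\Bigr)^{\eta}+K(f)\right].$$

*For fixed $\epsilon>0$ and any $2^{\epsilon n}\le K\le n2^{n-1}$, some $f$ with $K(f)=\Theta_\epsilon(K)$ attains this bound up to a factor $O_\epsilon(1)$.*

*(b) (Lower edge.) If $K\to\infty$ and $\ln K=o(n)$, then*

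$$\min_{f:\,K(f)\le K}P(f)=K^{-(1/\eta+o(1))M}.$$

*Proof.* See Appendix B.4. ∎

By Theorem 3.5(c) below, a parity of complexity $K\to\infty$ has probability $K^{-(\eta+o(1))M}$. The exponent on the lower edge is larger by the factor $\eta^{-2}\approx2.92$, and monotone functions attain it.

### 3.4 The three function classes

Let $D\sim\mathrm{Bin}(n,1/3)$, the dimension of a uniformly random subcube. Define

$$\Lambda(t)=-\ln\mathbb E\left[\binom{2^n-2^D}{t}\Big/\binom{2^n}{t}\right],\qquad I(\tau)=\tau\ln\frac{3\tau}2+(1-\tau)\ln\bigl(3(1-\tau)\bigr).$$

Since $P(f)=P(\neg f)$, it suffices to consider functions with at most $2^{n-1}$ ones.

**Theorem 3.5.**

*(a) (Constant.) With $p=(2^n-1)/3^n$, we have $1-P(\mathbf 0)-P(\mathbf 1)\sim2^n(1-p)^M$.*

*(b) ($t$-entropy.) Let $1\le t=t(n)\le2^{n-1}$, and let $f$ be uniform among the functions with $t$ ones. Then $-\ln P(f)/(M\Lambda(t))\to1$ in probability. Moreover:*

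- *$\Lambda(t)\sim t(2/3)^n$ if and only if $(n/2-\log_2t)/\sqrt n\to\infty$;*
- *$\Lambda(t)=e^{-nI(\tau)+o(n)}$ if $(\log_2t)/n\to\tau\in[1/2,2/3)$;*
- *$\Lambda(t)\sim nI(\tau)$ if $(\log_2t)/n\to\tau\in(2/3,1]$.*

*(c) ($k$-parity.) For $1\le k\le n$, the parity $f$ of $k$ bits has $-\ln P(f)=(1+O(1/n))\,M(k\ln\frac32+\ln2)$.*

*Proof.* See Appendix C. ∎

The upper bound in (a) is due to Mingard et al. Part (c) follows from the estimates in their appendix once zero rows are accounted for, and we include it for comparison.

| Function class | Main theorem of Mingard et al. | This paper |
|---|---|---|
| Any non-constant $f$ | not covered | $\Theta(\Psi(f))$, and at least $(\gamma-o(1))K(f)$ |
| All non-constant functions together | $\Omega(\alpha(4/3)^n)$ | $-M\ln(1-p)-n\ln2+o(1)$ |
| Typical $t$-entropy | order $\alpha t(4/3)^n$ for $t=O(n)$ | $\sim M\Lambda(t)$ for all $t\le2^{n-1}$ |
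| $k$-parity | $\Theta(kM)$ | $\sim M(k\ln\frac32+\ln2)$ |

*Table 1. Negative logarithm of the prior probability.*

## 4 Discussion

DNF complexity bounds the DFCN prior from above, in the form (1), but does not determine it. The missing information is the number of implicants. Together, the implicant counts and DNF lengths of $f$ and $\neg f$ fix $-\ln P(f)$ up to a constant factor. The two costs respond differently to width: the exclusion term grows linearly with $M$, while the length term stays fixed. Once $\alpha\gg n$, the network ranks functions to leading order by their implicant counts.

**Limitations.** For $\alpha=O(n)$, our formula for a general function is accurate only up to a constant factor. No single coefficient of $L(A)$ would make it exact: for fixed $\alpha$, Theorems 3.2 and 3.3 give examples with coefficients $\ln\frac32$ and $\gamma$. We do not know whether $\ln\frac94$ in (3) is optimal. All results are asymptotic in $n$ and concern the untrained discrete model.

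**Future directions.** The lower edge remains to be found precisely when $\ln K$ is proportional to $n$. It would also be useful to extend Theorem 3.1 to exponentially smaller widths, where the network is no longer fully expressive.

## Appendix A. Utility lemmas

In the appendices, $A$ is proper and $Z=Q\setminus A$. For $Y\subseteq Q$, let $h(Y)$ be the fraction of the $3^n$ subcubes that meet $Y$. Then $q(A)=1-h(Z)+3^{-n}$ and $h(Z)\ge(2/3)^n$. Therefore

$$E(A)\ge1-q(A)\ge(1-2^{-n})\,h(Z). \tag{4}$$

In particular $ME(A)\ge\frac14(4/3)^n$. So the factor $\frac12$ in (2) is negligible whenever we estimate $\ln P(f)$ for non-constant $f$.

**Lemma A.1.** *Every $Y\subseteq Q$ has $h(Y)\ge(|Y|/2^n)^\eta$. Hence $E(A)\ge\frac12(|Z|/2^n)^\eta$.*

*Proof.* We induct on the dimension, the case $n=0$ being trivial. Let $Y_0,Y_1$ be the sections of $Y$ in the last coordinate, and let their densities be $a\ge b$ in some order. Then

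$$h(Y)=\tfrac13\bigl(h(Y_0)+h(Y_1)+h(Y_0\cup Y_1)\bigr)\ge\tfrac13(2a^\eta+b^\eta).$$

Since $2^{-\eta}=2/3$, it suffices to show that $\phi(u)=2+u^\eta-2(1+u)^\eta\ge0$ on $[0,1]$. We have $\phi(0)=\phi(1)=0$. The derivative has the sign of $(1+1/u)^{1-\eta}-2$, which is decreasing in $u$. So $\phi$ first increases and then decreases, and is non-negative. The second claim follows from (4). ∎

**Lemma A.2.** *We have $s(A)\le\min\{2^{n-1},\ n|Z|,\ 3\cdot2^nE(A)\}$.*

*Proof.* For the first bound, intersect $A$ with each of the $2^{n-1}$ edges in one direction.

Now order the variables. A *$d$-cell* is a subcube obtained by fixing the first $n-d$ of them. Let $m_d$ be the number of $d$-cells that meet $Z$, so that $|Z|=m_0\ge m_1\ge\dots\ge m_n$. The maximal cells inside $A$ cover $A$. Each is one half of a cell that meets $Z$, and such a cell has at most one half inside $A$. Hence $s(A)\le\sum_{d=1}^nm_d\le n|Z|$.

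Let $h_d$ be the fraction of all $d$-dimensional subcubes that meet $Z$. It is non-decreasing in $d$, because a uniform $d$-face of a uniform $(d+1)$-subcube is uniform. For a uniformly random order, $\mathbb Em_d=2^{n-d}h_d$. With $r=\lceil\log_2n\rceil$ we get

$$s(A)\le\sum_{d=1}^r\mathbb Em_d+n\,\mathbb Em_r\le2^{n+1}h_r .$$

Finally $h(Z)\ge h_r\Pr[D\ge r]=(1-o(1))h_r$, and (4) gives the third bound. ∎

**Lemma A.3.** *With $s=s(A)$,*

$$ME(A)\le-\ln\pi(A)\le ME(A)+\min\{ns\ln3,\ s\ln(e3^n/s)\}.$$

*Proof.* If the rows produce $A$, then each row is zero or an implicant. So $\pi(A)\le q(A)^M$.

Conversely, fix a cover by $s\le M$ distinct implicants. The rows produce $A$ if the first $s$ rows list this cover in some order and every other row is zero or an implicant. Hence

$$\pi(A)\ge s!\,3^{-ns}q(A)^{M-s}. \tag{5}$$

Now use $q(A)\le1$ and $s!\ge\max\{1,(s/e)^s\}$. ∎

**Lemma A.4.** *If $\alpha\ge n^2$ or $|Z|\le2^nn^{-8}$, then $L(A)\le ns(A)\le6ME(A)/n$. Consequently $-\ln\pi(A)=(1+O(1/n))ME(A)$.*

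*Proof.* Lemma A.2 gives $ns(A)\le(6n/\alpha)ME(A)$, which settles the first case. In the second case put $\zeta=|Z|/2^n$. Lemmas A.1 and A.2 give

$$\frac{ns(A)}{ME(A)}\le\frac{n^22^n\zeta}{2^{n-2}\zeta^\eta}=4n^2\zeta^{1-\eta}\le\frac4n,$$

since $1-\eta>3/8$. The last claim follows from Lemma A.3. ∎

## Appendix B. Results relating $P(f)$ to $K(f)$

### B.1 Proof of Theorem 3.1

For $x\in A$, define

$$G_x(z)=\sum_{C:\ x\in C\subseteq A}z^{\dim C},$$

where $C$ ranges over subcubes. The next lemma is the known comparison inequality for monotone families. We include its short proof.

**Lemma B.1.** *If $0<y\le z$ and $c=\ln(1+z)/\ln(1+y)$, then $G_x(z)\le G_x(y)^c$.*

*Proof.* A subcube through $x$ is determined by its set of free coordinates. The sets that give implicants form a family closed under taking subsets. We prove the inequality for $G_{\mathcal F}(z)=\sum_{S\in\mathcal F}z^{|S|}$, for every such family $\mathcal F$, by induction on the ground set. For an empty ground set, $G_{\mathcal F}$ is $0$ or $1$.

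Splitting on one element gives $G_{\mathcal F}(z)=G_{\mathcal F_0}(z)+zG_{\mathcal F_1}(z)$, where $\mathcal F_1\subseteq\mathcal F_0$ are both closed under taking subsets. Put $a=G_{\mathcal F_0}(y)$ and $b=G_{\mathcal F_1}(y)$, so that $a\ge b$. Since $c\ge1$, convexity gives

$$(a+yb)^c-a^c\ge(b+yb)^c-b^c=zb^c .$$

By induction, $G_{\mathcal F}(z)\le a^c+zb^c\le(a+yb)^c=G_{\mathcal F}(y)^c$. ∎

Set

$$\delta=4\sqrt{\ln n/n},\qquad R=\lceil2^nn^{-7}\rceil .$$

Call $x\in A$ *heavy* if $G_x(\delta)\ge(1+\delta)^{(1/2+\delta)n}$, and *light* otherwise.

**Lemma B.2.**

*(i) The heavy points can be covered by at most $R$ implicants.*

*(ii) If $x$ is light, then $G_x(z)\le(1+z)^{(1/2+\delta)n}$ for all $z\ge\delta$.*

*(iii) An implicant that contains a light point has at least $(1/2-\delta)n$ literals.*

*Proof.* (i) Draw a subcube $C$ with probability $\delta^{\dim C}/(2+\delta)^n$. For $\delta\le1/2$,

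$$(\tfrac12+\delta)\ln(1+\delta)-\ln(1+\tfrac\delta2)\ge(\tfrac12+\delta)(\delta-\tfrac{\delta^2}2)-\tfrac\delta2\ge\tfrac{\delta^2}2 .$$

So for heavy $x$,

$$\Pr[x\in C\subseteq A]=\frac{G_x(\delta)}{(2+\delta)^n}\ge2^{-n}e^{n\delta^2/2}=n^82^{-n}.$$

Draw $R$ subcubes independently and keep those that are implicants. The expected number of uncovered heavy points is at most $2^ne^{-n}<1$, so some outcome covers them all.

(ii) Apply Lemma B.1 with $y=\delta$.

(iii) If $x\in C\subseteq A$, then the subcubes of $C$ through $x$ give $G_x(\delta)\ge(1+\delta)^{\dim C}$. For light $x$ this forces $\dim C<(1/2+\delta)n$. ∎

For $Y\subseteq A$, let $L_A(Y)$ be the least total number of literals in a family of implicants of $A$ that covers $Y$.

**Lemma B.3.** *Let $X\subseteq A$ and $\lambda\ge1$. Suppose that $M3^{-n}\sum_{C:\,x\in C\subseteq A}\lambda^{\ell(C)}\le1$ for every $x\in X$. Then $\pi(A)\le\lambda^{-L_A(X)}$.*

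*Proof.* Let $u(Y)$ be the probability that the rows which are implicants of $A$ cover $Y$. Clearly $\pi(A)\le u(X)$. We show that $u(Y)\le\lambda^{-L_A(Y)}$ for all $Y\subseteq X$, by induction on $|Y|$. The empty set is trivial.

Fix $x\in Y$. If $Y$ is covered, then for some index $i$ and some implicant $C\ni x$, row $i$ equals $C$ and the implicants among the other rows cover $Y\setminus C$. For fixed $i$ and $C$ these two events are independent, and the second has probability at most $u(Y\setminus C)$. Also $L_A(Y)\le\ell(C)+L_A(Y\setminus C)$. Hence

$$u(Y)\le M3^{-n}\sum_{C:\,x\in C\subseteq A}\lambda^{-L_A(Y\setminus C)}\le\lambda^{-L_A(Y)}\,M3^{-n}\sum_{C:\,x\in C\subseteq A}\lambda^{\ell(C)}\le\lambda^{-L_A(Y)}. \qquad∎$$

*Proof of Theorem 3.1.* If Lemma A.4 applies, it gives (3) at once. So assume that $\alpha<n^2$ and $|Z|>2^nn^{-8}$. Since $8\eta<5$, Lemma A.1 gives $ME(A)\ge2^{n-2}n^{-5}$. Together with Lemma A.3, this yields

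$$nR\le\tfrac8nME(A)\le\tfrac8n\bigl(-\ln\pi(A)\bigr). \tag{6}$$

*Lower bound.* Let $X$ be the set of light points, and let $\lambda=\rho e^{-2\delta}$. For large $n$ we have $1\le\lambda\le1/\delta$ and $\lambda(1+\lambda)\le\frac94e^{-2\delta}$. By Lemma B.2(ii), each $x\in X$ satisfies

$$\sum_{C:\,x\in C\subseteq A}\lambda^{\ell(C)}=\lambda^nG_x(1/\lambda)\le\bigl(\lambda(1+\lambda)\bigr)^{n/2}2^{\delta n}\le(3/2)^n(2/e)^{\delta n}.$$

Since $M3^{-n}\le n^2(2/3)^n$ and $n^2(2/e)^{\delta n}\le1$, Lemma B.3 applies. Lemma B.2(i) gives $L(A)\le L_A(X)+nR$. Therefore

$$-\ln\pi(A)\ge(\gamma-2\delta)L_A(X)\ge(\gamma-2\delta)L(A)-nR .$$

By (6), $-\ln\pi(A)\ge(\gamma-2\delta)L(A)/(1+8/n)$. Lemma A.3 supplies the other term of the maximum.

*Upper bound.* Take a cover of $A$ with $L(A)$ literals. Keep only the clauses that contain a light point, and add the cover from Lemma B.2(i). By Lemma B.2(iii),

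$$s(A)\le s':=\frac{L(A)}{(1/2-\delta)n}+R .$$

The function $s\ln(e3^n/s)$ increases on $(0,3^n]$, and $R\le s'\le3^n$. So Lemma A.3 and (6) give

$$-\ln\pi(A)-ME(A)\le s'\bigl(n\ln\tfrac32+7\ln n+1\bigr)\le(1+O(\delta))L(A)\ln\tfrac94+O\bigl(ME(A)/n\bigr).$$

This proves (3).

The bounds on $P(f)$ now follow from (2). For the upper bound, use $\ln\frac94<1$. For the lower bound, use $\max\{a,\gamma l\}\ge\frac{\gamma}{1+\gamma}(a+l)$ and $\frac\gamma{1+\gamma}>\frac1{14}$. ∎

### B.2 Proof of Theorem 3.2

Lemma A.2 gives $ns(A)\ln3\le(7n/\alpha)ME(A)$. The first claim then follows from Lemma A.3 and (2).

For the function $g$, put $T=2^{n-2}$. The implicants of $A_1$ are the $3^{n-1}$ subcubes with $x_1=1$, together with $(0,y)$ and $(*,y)$ for each of the $T$ strings $y$ of odd weight. The set $A_0$ consists of $T$ pairwise non-adjacent points. Hence

$$E(A_1)\to\ln3,\qquad E(A_0)\ge n\ln\tfrac32,\qquad s(A_1)\le T+1,\qquad K(g)\sim nT .$$

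To produce $A_1$, each point $(0,y)$ with $y$ odd needs its own row, and that row has two possible values. A union bound over the positions of these rows gives

$$\pi(A_1)\le(2M3^{-n})^Tq(A_1)^{M-T}.$$

For $\alpha\le n^2$, this bound and Lemma A.3 show that

$$-\ln\pi(A_1)=ME(A_1)+(1+o(1))\,nT\ln\tfrac32 .$$

Since $M\ge2T$, this is smaller than $ME(A_0)\le-\ln\pi(A_0)$. The formula for $P(g)$ follows. Along any subsequence with $\alpha=O(n)$, the ratio $-\ln P(g)/(ME(g))$ therefore stays bounded away from $1$. ∎

### B.3 Proof of Theorem 3.3

The inequality is trivial for constants, and otherwise follows from (2) and (3). It remains to construct $f_n$. Put

$$m=n-2,\qquad k=\lceil m/2\rceil,\qquad\theta=\frac1{1+\rho},\qquad j=\lfloor\theta m/2\rfloor,\qquad T=\binom mk=\Theta(2^n/\sqrt n).$$

Write inputs as $(u,v,y)$ with $y\in\{0,1\}^m$. Split $y$ into two blocks of lengths $k$ and $m-k$. Let $f_n$ be the indicator of the set $A$ of inputs that satisfy at least one of these conditions:

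1. $u=1$;
2. $v=0$ and $k\le|y|\le k+j$;
3. $v=1$ and at least one block of $y$ has odd weight.

The first condition makes the exclusion cost small. The second gives many different covers. The third makes the complement expensive.

*Complexity.* Consider an implicant of $A$ through $(0,0,y)$, where $|y|=k$. It fixes every $1$ of $y$ and frees at most $j$ of the zeros. So it has at least $m-j$ literals and contains no other such point. Hence $L(A)\ge T(m-j)$.

The complement $Z$ contains the $2^{m-2}$ points $(0,1,y)$ with both blocks even. An implicant of $Z$ through such a point fixes all of $y$. Hence $L(Z)\ge m2^{m-2}$, and

$$K(f_n)\ge T(m-j)=\bigl(1-\tfrac\theta2+o(1)\bigr)nT. \tag{7}$$

*Probability.* For each $y$ of weight $k$, independently choose a uniform $j$-subset of its zeros. Let $C_y$ be the subcube through $(0,0,y)$ with exactly these coordinates free. It is an implicant of $A$, and it determines $y$.

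Let $|y'|=k+i$ with $1\le i<j$. There are $\binom{k+i}i$ strings $y\le y'$ of weight $k$. Each of the corresponding subcubes $C_y$ contains $(0,0,y')$ with probability $\binom ji/\binom{m-k}i$. Since $k\ge m-k$, the point is missed with probability at most $\exp(-\binom ji)\le e^{-j}$. The layer $|y'|=k+j$ has at most $2^me^{-2j^2/m}$ points, by Hoeffding's inequality. By Markov's inequality, at least half of the $\binom{m-k}j^T$ choices therefore leave at most $2^ne^{-\Omega(n)}$ points of $A\cap\{u=v=0\}$ uncovered.

For each such choice, complete the cover of $A$ as follows. Add the uncovered points as singletons, the clause $u=1$, and at most $2^k$ clauses for condition 3. By repeating clauses, we may assume that each completion has the same size $R'=o(T)$. Note that $T+R'\le M$.

The rows produce $A$ if the first $T$ rows list the $C_y$ in any order, the next $R'$ rows list the completion, and all the others fix $u=1$. These events are disjoint for different choices and orders. Thus

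$$\pi(A)\ge\tfrac12\,T!\binom{m-k}j^T3^{-n(T+R')}\,3^{-M}.$$

Since $\alpha=o(\sqrt n)$, we have $M=o(nT)$. Let $H$ be the binary entropy in nats. Stirling's formula gives

$$-\ln\pi(A)\le\bigl(\ln\tfrac32-\tfrac12H(\theta)+o(1)\bigr)nT .$$

Now $H(\theta)=\ln(1+\rho)-(1-\theta)\gamma$, and $2\ln\frac32=\gamma+\ln(1+\rho)$. So $\ln\frac32-\frac12H(\theta)=(1-\frac\theta2)\gamma$. By (7), $-\ln P(f_n)\le(\gamma+o(1))K(f_n)$, which matches the general inequality. ∎

### B.4 Proof of Theorem 3.4

**Part (a).** We may assume that $f$ is non-constant. Covering by singletons shows that $|A_0|,|A_1|\ge K(f)/n$. Lemma A.1 then gives $E(f)\ge\frac12(K(f)/(n2^n))^\eta$. The inequality follows from Theorems 3.2 and 3.3.

For tightness, let $d=\lfloor\log_2(K/n)\rfloor$, so that $\epsilon n/2\le d\le n-1$. Let $f$ be the indicator of the set $Z$ of odd-weight points in the subcube $x_{d+1}=\dots=x_n=0$. The restriction of $f$ to this subcube is parity, so $d2^{d-1}\le K(f)\le n2^{d-1}$.

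We have $h(Z)\le(2/3)^{n-d}\le2/3$. Hence $E(A)\le2(2/3)^{n-d}=2(2^{d-n})^\eta$. Also $s(A)\le2^{d-1}+n$. Lemma A.3 now gives

$$-\ln P(f)=O\bigl(M(2^{d-n})^\eta+n2^d\bigr),$$

as required.

**Part (b): no function is less probable.** We use the following theorem of Miltersen et al. (2005). There are $c_0,\epsilon_0>0$ such that, for large $n$ and $n/\epsilon_0\le m\le2^{\epsilon_0n}$, every function with a CNF of size at most $m$ has a DNF of size at most $2^{n-c_0n/\log_2(m/n)}$.

Constants have probability $\frac12-o(1)$ by Theorem 3.5(a). So let $f$ be non-constant, and choose $A\in\{A_0,A_1\}$ with a cover by at most $K$ clauses.

Suppose first that $q(Z)\ge1/2$. The indicator of $Z$ has a CNF of size at most $K$. The cited theorem with $m=nK$ gives

$$ns(Z)\le n2^{n-c_0n/\log_2K}=o(2^n\ln K),$$

because $n/\log_2K\to\infty$. By Lemma A.3, $-\ln\pi(Z)=o(M\ln K)$.

Suppose instead that $q(Z)<1/2$. Then more than half of all subcubes meet $A$. Call a clause of the cover *short* if it has at most $w=\lceil\log_{3/2}(4K)\rceil$ literals. A uniform subcube meets a clause with $\ell$ literals with probability $(2/3)^\ell$. So at most a quarter of all subcubes meet a clause that is not short, and at least $3^n/4$ subcubes meet a short one.

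Order the short clauses. Map each of these subcubes $C$ to the implicant $C\cap F$, where $F$ is the first short clause that meets $C$. The image determines $F$, since $F$ is also the first short clause that meets $C\cap F$. Moreover, $C$ is obtained from the image by freeing some of the variables fixed by $F$. So the map is at most $2^w$-to-one, and

$$E(A)\le w\ln2+\ln4=\eta^{-1}\ln K+O(1).$$

Since $ns(A)\le nK=o(M)$, Lemma A.3 gives $-\ln\pi(A)\le(\eta^{-1}+o(1))M\ln K$.

**Part (b): the bound is attained.** Fix a small $\epsilon>0$ and put $r=2/3-2\epsilon$. Let $w$ be the largest integer with $w\lceil wr^{-w}\rceil\le K$. Then $w\sim\ln K/\ln(1/r)$, so $w\to\infty$ and $w=o(n)$. Let $A$ be the union of $s=\lceil wr^{-w}\rceil$ independent clauses, each the conjunction of a uniform $w$-set of unnegated variables. Its indicator $f$ is non-constant, and $K(f)\le K$.

If a subcube lies in $A$, then its lowest point satisfies some clause, and so the whole subcube lies in that clause. Thus

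$$q(A)\le s3^{-w}+3^{-n}\le3w(3r)^{-w}.$$

A subcube lies in $Z$ exactly when its highest point does. The highest point of a uniform subcube has independent $\mathrm{Bernoulli}(2/3)$ coordinates. A point with at least $(2/3-\epsilon)n$ ones satisfies a random clause with probability at least $(2/3-\epsilon-w/n)^w\ge r^w$. By Hoeffding's inequality,

$$\mathbb E\,q(Z)\le e^{-w}+e^{-2\epsilon^2n}+3^{-n}\le2^{-w}.$$

Since $3r<2$, some outcome has $E(f)\ge(1-o(1))\,w\ln(3r)$. By Theorem 3.2, this outcome satisfies

$$-\ln P(f)\ge(1-o(1))\frac{\ln(3r)}{\ln(1/r)}M\ln K .$$

The fraction tends to $1/\eta$ as $\epsilon\to0$. ∎

## Appendix C. Results for the three function classes

### C.1 Function class: constant

A row covers a given input with probability $p$. It covers two given distinct inputs with probability at most $(2^{n-1}-1)/3^n\le p/2$. So both remain uncovered with probability at most $(1-3p/2)^M\le(1-p)^{3M/2}$.

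Put $\mu=2^n(1-p)^M$. The Bonferroni inequalities give

$$\mu\bigl(1-2^ne^{-pM/2}\bigr)\le1-\pi(Q)\le\mu .$$

Since $pM=\Omega((4/3)^n)$, we get $1-\pi(Q)\sim\mu$. Finally, $P(\mathbf 0)+P(\mathbf 1)=\pi(Q)+\pi(\emptyset)$, and $\pi(\emptyset)=3^{-nM}=o(\mu)$. ∎

### C.2 Function class: entropy

Let $Z=f^{-1}(1)$, a uniform $t$-subset of $Q$, and let $A=Q\setminus Z$. Write $\Lambda=\Lambda(t)$, which increases with $t$. Put

$$b_d=\Pr[D=d],\qquad v_d=t2^{d-n},\qquad a_d=\binom{2^n-2^d}t\Big/\binom{2^n}t .$$

Here $a_d$ is the probability that $Z$ misses a given $d$-subcube, so $1-v_d\le a_d\le e^{-v_d}$. Also

$$\bar h:=\mathbb E\,h(Z)=\sum_db_d(1-a_d)=1-e^{-\Lambda}.$$

**Step 1: the size of $\Lambda$.** Put $d_0=\lfloor n-\log_2t\rfloor-1\ge0$ and $B=\Pr[D\le d_0]\ge(2/3)^n$. For $d\le d_0$, any $t$-set meets at most a fraction $v_d\le1/2$ of the $d$-subcubes. For $d>d_0+\lceil2\log_2n\rceil+1$, we have $a_d\le e^{-n^2}$. Since $b_{d+1}\le nb_d$, it follows that

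$$1-h(Z)\ge B/2\ \text{ for every }Z,\qquad B/2\le e^{-\Lambda}\le e^{O(\ln^2n)}B. \tag{8}$$

In particular, $\Lambda=O(n)$ and $3^{-n}\le e^{-\Lambda}$.

By Stirling's formula, $b_d=e^{-nI(\tau)+o(n)}$ when $d/n\to1-\tau$. If $(\log_2t)/n\to\tau>2/3$, then $d_0/n\to1-\tau<1/3$, and (8) gives $\Lambda\sim nI(\tau)$.

Next, $\bar h=\Theta\bigl(\sum_db_d\min\{1,v_d\}\bigr)$, and

$$b_dv_d=t(2/3)^n\binom nd2^{-n}. \tag{9}$$

So $b_dv_d$ increases up to $d=n/2$, while $b_d$ decreases beyond $d=n/3$. If $\tau\in[1/2,2/3)$, the sum is therefore within a factor $e^{o(n)}$ of its term at $d_0$. This gives $\Lambda\sim\bar h=e^{-nI(\tau)+o(n)}$.

By (9), the ratio $\bar h/(t(2/3)^n)$ is the mean of $(1-a_d)/v_d$ over $d\sim\mathrm{Bin}(n,1/2)$. We have

$$\frac{1-e^{-v_d}}{v_d}\le\frac{1-a_d}{v_d}\le\min\{1,1/v_d\}.$$

By the central limit theorem, the mean tends to $1$ exactly when $(n/2-\log_2t)/\sqrt n\to\infty$. For $t\le2^{0.6n}$ we have $\bar h\to0$, and hence $\Lambda\sim\bar h$. For larger $t$ we have $\Lambda=O(n)=o(t(2/3)^n)$. This proves all three assertions about $\Lambda$.

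The same mean is at least $(1-e^{-1})/2$ when $t\le2^{n/2}$. Since $\bar h$ increases with $t$, for all $t$ we have

$$\bar h\ge\tfrac14\min\{t,\lfloor2^{n/2}\rfloor\}(2/3)^n. \tag{10}$$

**Step 2: $E(A)/\Lambda\to1$ in probability.** Replacing one element of $Z$ changes $h(Z)$ by at most $(2/3)^n$. Expose the elements one at a time. Transposing two possible values of the next element couples the two conditional laws of $Z$ so that the sets differ by at most one replacement. Hence the Doob martingale has increments at most $(2/3)^n$, and

$$\operatorname{Var}h(Z)\le t(2/3)^{2n}. \tag{11}$$

By passing to subsequences, we may assume that one of the following cases holds for all $n$.

*Case $e^{-\Lambda}\ge1/2$.* Step 1 shows that $t\le2^{0.7n}$. If $t\to\infty$, then (10), (11) and Chebyshev's inequality give $h(Z)/\bar h\to1$ in probability. If $t$ is bounded, the same conclusion follows from Markov's inequality applied to $t(2/3)^n-h(Z)\ge0$, whose mean is $o(\bar h)$. Since $1-q(A)\sim h(Z)$ and $\bar h\le1/2$, we obtain $E(A)/\Lambda\to1$.

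*Case $0.95^n\le e^{-\Lambda}<1/2$.* By (11), the standard deviation of $h(Z)$ is at most $(2\sqrt2/3)^n=o(0.95^n)$. So $q(A)e^\Lambda\to1$ in probability. This suffices because $\Lambda>\ln2$.

*Case $e^{-\Lambda}<0.95^n$.* By (8), $E(A)\le\Lambda+O(\ln^2n)$ always. Since $\mathbb E\,q(A)\le2e^{-\Lambda}$, Markov's inequality gives $E(A)\ge\Lambda-\ln n$ with probability $1-o(1)$. This suffices because $\Lambda=\Omega(n)$.

**Step 3: the other sign.** Suppose that $t\le2^{0.7n}$. A uniform point of a uniform subcube is uniform on $Q$, so $q(Z)\le t2^{-n}+3^{-n}$. Hence $E(Z)\ge0.2n$. This exceeds $\Lambda$, because $I(0.7)<0.01$.

Suppose that $t>2^{0.7n}$, so that $\Lambda=\Omega(n)$. Since $t\le2^n-t$, a uniform $t$-set can be coupled to lie inside a uniform $(2^n-t)$-set. Hence $\mathbb E\,q(Z)\le\mathbb E\,q(A)\le2e^{-\Lambda}$. So $E(Z)\ge\Lambda-\ln n$ with probability $1-o(1)$.

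In both cases, Step 2 and Theorem 3.2 give $-\ln P(f)\ge(1-o(1))M\Lambda$ with probability $1-o(1)$.

**Step 4: the matching bound.** If $t\le2^nn^{-8}$, then Lemma A.4 and Step 2 give $-\ln\pi(A)/(M\Lambda)\to1$ in probability.

Otherwise $\Lambda\sim n\ln\frac32$, by Step 1. Let the first $t\le M$ rows list the points of $Z$, and let every other row be a point of $Z$. This shows that

$$\pi(Z)\ge t!\,3^{-nt}(t/3^n)^{M-t}\ge e^{-t}(t/3^n)^M .$$

Hence $-\ln\pi(Z)\le M(n\ln\frac32+8\ln n+1)\sim M\Lambda$. In either case, (2) completes the proof. ∎

### C.3 Function class: parity

Let $A=f^{-1}(1)$. By symmetry, $P(f)=\pi(A)$. The set $A$ is a union of $J=2^{k-1}$ subcubes of codimension $k$, and each implicant lies in exactly one of them. Put $q_0=J3^{-k}$. Then $s(A)=J$ and $q_0\le q(A)\le q_0(1+2^{1-n})$. By (5) and Lemma A.3,

$$q_0^M\,e^{-J}3^{-(n-k)J}\le P(f)\le q_0^M(1+2^{1-n})^M .$$

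We have $-\ln q_0=k\ln\frac32+\ln2$. The relative error in the logarithm is therefore $O\bigl(2^{k-n}(1+n-k)/k+2^{-n}\bigr)$. This is $O(1/n)$ both for $k\ge n/2$ and for $k<n/2$. ∎
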